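# Logarithmic Task Grouping for Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Task grouping separates tasks whose gradients interfere, but it is useful only if few groups suffice. We determine the worst-case number of groups for $K$ tasks in arbitrary dimension. The guarantees concern exact gradients at a given parameter vector, and the tasks in the group being updated. For unit gradients, fixed $\varepsilon\in(0,1/2]$ and large $K$, we prove three results.

First, $(\frac1{4\varepsilon}+O(1))\ln K$ groups are necessary and sufficient for every task to keep a $1-\varepsilon$ fraction of its single-task first-order progress under the plain sum of its group's gradients. Coloring a pairwise conflict graph can require $K^{\Omega(1)}$ groups and does not ensure this property.

Second, for steepest descent with gradients in an infinite-dimensional Banach space, the number of groups needed for every task to descend is $\Theta(\log K)$ if the space has finite cotype, and exactly $K$ otherwise. Sign descent and spectral descent obey the logarithmic bound uniformly in the dimension.

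Third, $\Theta(\varepsilon^{-1}\log^2K)$ groups are necessary and sufficient if, in the first result, the members of a group must also make equal progress up to a factor $1-\varepsilon$. On such groups, plain summation is $(1-\varepsilon)$-optimal for the objectives of MGDA, Nash-MTL and FairGrad simultaneously.

## 1 Introduction

Multi-task learning (MTL) usually updates shared parameters with the sum of the task gradients. This sum can increase the loss of some of the tasks that contribute to it. Gradient-manipulation methods respond by changing the update [19, 22, 27]. Grouping methods keep the plain sum and change which tasks enter it. Each group then receives its own model [8, 23] or its own turn in a schedule [12, 21].

The cost of grouping is the number of groups, which is the number of models to store or the length of the schedule. Using $K$ singleton groups removes all interference within a group and also removes all sharing. The basic question is whether far fewer groups always suffice.

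Patapati and Noronha [21] approach this question through graph coloring. Their scheduler, SON-GOKU, joins two tasks when their gradient cosine is below $-\tau$ and activates one color class at a time. Its analysis leaves three gaps: (1) the bound of $\Delta+1$ colors, with $\Delta$ the maximum degree, can equal $K$; (2) the descent estimate is informative only for groups of size less than $1+1/\tau$; and (3) that estimate concerns a group's total loss, so individual members may still be harmed.

We show that logarithmically many groups protect every member, with no assumption that the tasks cluster or that conflicts are sparse. The groups may contain strongly conflicting pairs, because a task is affected only by its inner product with the whole group sum. Our contributions are:

- For unit gradients, we find the number of groups that preserves a $1-\varepsilon$ fraction of single-task first-order progress, including its leading constant as $\varepsilon\to0$. For unequal norms, we find the exact coefficient of the logarithm of their range (Theorem 1).
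- We characterize the steepest-descent geometries that admit a dimension-free logarithmic bound (Theorem 2).
- For unit gradients, we show that nearly equal progress within each group costs one more logarithmic factor, and that this factor is necessary (Theorem 3). No reweighting can then improve much on the plain sum (Corollary 4).
- We show that the chromatic number of the conflict graph can both greatly overestimate and greatly underestimate the number of groups needed (Proposition 5).

## 2 Related Work

Earlier work falls into three families: (1) *task grouping*, (2) *gradient aggregation*, and (3) *vector partitioning*.

Standley et al. [23] and Fifty et al. [8] select groups under a budget on the number of models. Jeong and Yoon [12] and SON-GOKU [21] regroup tasks during training. To our knowledge, none of these works gives a sublinear worst-case bound on the number of groups that protects each task.

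MGDA [22], Nash-MTL [19] and FairGrad [2] choose a direction by maximizing, respectively, the minimum, the geometric mean, or a power mean of the tasks' first-order gains. IMTL [16] equalizes the gains of normalized gradients. Kurin et al. [15] report that plain summation is often competitive with specialized methods. Theorem 3 determines how many groups make plain summation nearly equalize the gains.

The closest mathematical result that we know is due to Veldt, Wirth and Gleich [26]. They show that some partition maximizing the total squared norm of the cluster sums has pairwise obtuse sums, and hence at most $d+1$ clusters in dimension $d$. That partition protects each task, but the bound is vacuous when $d\ge K$. We use a quantitative form of obtuseness to remove the dimension. Obtaining inequalities for individual vectors from an extremal sum goes back to Bang [3], and a similar potential is used for hedonic games [5]. Equalizing gains is an analogue, for signed Gram matrices, of finding nearly regular induced subgraphs [1].

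Our proofs also use hyperplane rounding [20], column selection by diagonal domination [25], and the soft-margin program [6]. The upper bound in Theorem 3 uses the recent solution of the Komlós conjecture [9, 10, 13]. No other result here depends on that solution, apart from the application of Theorem 3 in Section 5.3.

## 3 Problem Setup

### 3.1 Gradients and Notation

Fix shared parameters $\theta$ and differentiable losses $L_1,\dots,L_K$ with nonzero gradients $g_i=\nabla L_i(\theta)$. Task weights are absorbed into the losses. For $S\subseteq[K]$, put
$$
g_S=\sum_{i\in S}g_i,\qquad q(S)=\sum_{i\in S}\|g_i\|^2,\qquad \Gamma=\frac{\sum_{i=1}^K\|g_i\|}{\min_i\|g_i\|}.
$$
For unit gradients, $\Gamma=K$. We write $A_S$ for the Gram matrix of $(g_i)_{i\in S}$ and $\|A_S\|$ for its spectral norm.

**Gain.** The update $\theta-\eta g_S$ decreases $L_i$ by $\eta\,r_i(S)+o(\eta)$, where
$$
r_i(S)=\langle g_i,g_S\rangle .
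$$
We call $r_i(S)$ the *gain* of task $i$. A task trained alone has gain $\|g_i\|^2$.

**Safe and balanced groups.** A nonempty group $S$ is *$\varepsilon$-safe* if $r_i(S)\ge(1-\varepsilon)\|g_i\|^2$ for all $i\in S$. For unit gradients, it is *$\varepsilon$-balanced* if it is $\varepsilon$-safe and
$$
\min_{i\in S}r_i(S)\ge(1-\varepsilon)\max_{i\in S}r_i(S).
$$

**Other geometries.** Suppose the gradients lie in a real Banach space $X$. A *steepest direction* for $g\ne0$ is a norm-one functional $u\in X^*$ with $u(g)=\|g\|$. A group is *descending* if $g_S\ne0$ and every steepest direction for $g_S$ satisfies $u(g_i)>0$ for all $i\in S$.

Measuring gradients in $\ell_1$ gives sign descent. The nuclear norm gives spectral descent [4], the idealized Muon update without momentum. The $\ell_\infty$ norm gives greedy coordinate descent.

### 3.2 Goal

Let $m_{\rm safe}(K,\varepsilon)$ be the least $m$ such that any $K$ Euclidean unit vectors, in any dimension, can be partitioned into at most $m$ groups that are $\varepsilon$-safe. Define $m_{\rm bal}(K,\varepsilon)$ likewise for balanced groups, and $m_X(K)$ for descending groups of unit vectors in $X$. We determine the growth of all three quantities.

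## 4 Proposed Approach

Each construction removes one group from the set $R$ of unassigned tasks and repeats until $R$ is empty.

### 4.1 Extracting Safe Groups

Choose $S\subseteq R$ to maximize
$$
f(S)=\|g_S\|^2-(1-2\varepsilon)\,q(S). \tag{1}
$$
Since deleting a member cannot increase $f$, the group is safe. Since adding a set cannot increase $f$, every remaining subset sum points away from $g_S$. In Euclidean space, this can happen repeatedly only if the sums shrink geometrically. For a general norm, we use a variant of (1) with a different exponent and penalty.

### 4.2 Extracting Balanced Groups

This construction has three stages.

1. **Isolate one scale.** Split $R$ into $O(\log|R|)$ blocks, and exchange halves of blocks until some half has a Gram matrix whose spectral norm is attained, up to a constant, by a sign vector.
2. **Equalize fractionally.** Solve a soft-margin program on that half, deleting tasks whose margin is too low. The multipliers are weights in $[0,1]$ that give nearly equal gains on their support.
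3. **Round.** Use vector balancing to replace the weights by zeros and ones while nearly preserving every gain.

### 4.3 Time Complexity

We call a randomized procedure *efficient* if it uses an expected polynomial number of real arithmetic operations and solves an expected polynomial number of semidefinite or convex quadratic programs of polynomial size. Both Euclidean constructions have efficient versions that use only the Gram matrix. In particular, exact maximization of (1) can be avoided at the cost of a constant factor in the number of groups.

## 5 Theoretical Analysis

This section states and interprets the results. Complete proofs are in Supplementary Materials A–F.

### 5.1 Preserving Single-Task Progress with Logarithmically Many Groups

**Theorem 1.** *Let $0<\varepsilon\le1/2$.*

*(a) Any nonzero Euclidean gradients can be partitioned into at most*
$$
2+\frac{\ln(\Gamma/\varepsilon)}{\ln(1+2\varepsilon)}
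$$
*$\varepsilon$-safe groups. For each $\varepsilon$, the coefficient $1/\ln(1+2\varepsilon)$ of $\ln\Gamma$ cannot be lowered.*

*(b) For fixed $\varepsilon$ and $K\to\infty$,*
$$
\Big(\frac1{4\varepsilon}-o(1)\Big)\ln K\;\le\; m_{\rm safe}(K,\varepsilon)\;\le\;\Big(\frac1{4\varepsilon}+\frac32\Big)\ln K+O_\varepsilon(1).
$$
*The lower bound also holds for $1/2<\varepsilon\le1$.*

*(c) A partition into $O(\varepsilon^{-1}\log(2\Gamma))$ $\varepsilon$-safe groups can be found efficiently, with cost polynomial in $K$, $\Gamma$ and $1/\varepsilon$.*

The case $\varepsilon=1$ shows that $(1/4-o(1))\ln K$ groups can be needed just to make all gains nonnegative. Preserving any fixed fraction of single-task progress below one therefore costs only a constant factor more, in the worst case, than avoiding harm.

### 5.2 Which Optimizer Geometries Admit Few Groups

A Banach space has *cotype* $p\in[2,\infty)$ with constant $C$ if
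$$
\sum_j\|x_j\|^p\le C^p\,\mathbb E\Big\|\sum_j\sigma_jx_j\Big\|^p
$$
for every finite family $(x_j)$, where the $\sigma_j$ are independent uniform signs. It has *finite cotype* if this holds for some $p$ and $C$.

**Theorem 2.** *(a) Let $X$ have cotype $p$ with constant $C$, and put $D=(2C)^p$. Any nonzero gradients in $X$ can be partitioned into at most $1+2D\ln(2\Gamma^p)$ descending groups. For each group $S$, each steepest direction $u$ for $g_S$, and each $i\in S$,*
$$
\|g_S\|^{p-1}u(g_i)\ge\frac{\|g_i\|^p}{2pD}.
$$

*(b) Let $X$ be infinite-dimensional. If $X$ has finite cotype, then $m_X(K)=\Theta(\log K)$, with constants depending on $X$. Otherwise $m_X(K)=K$ for every $K$.*

When $p=2$, the steepest-descent step $-\eta\|g_S\|u$ gives each task at least a $1/(16C^2)$ fraction of its single-task first-order progress. The $\ell_1$ and nuclear norms have cotype 2 with constants independent of dimension [24]. So does a sum of nuclear norms over layers, since it is the nuclear norm of a block-diagonal matrix. Sign descent and spectral descent thus need $O(\log K)$ groups for unit gradients. The proof of (b) shows that greedy coordinate descent can need $K$ groups already in dimension $K$.

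### 5.3 When Grouping Replaces Gradient Manipulation

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for $0<\varepsilon\le1/2$ and $K\ge K_0(\varepsilon)$,*
$$
\frac c\varepsilon\ln^2K\;\le\; m_{\rm bal}(K,\varepsilon)\;\le\;\frac C\varepsilon\ln^2K .
$$
*For fixed $\varepsilon$, a partition attaining the upper bound can be found efficiently.*

**Corollary 4.** *Let $S$ be an $\varepsilon$-balanced group of unit gradients, with $\varepsilon\le1/2$, and let $\bar g=g_S/|S|$.*

*(a) For every unit vector $v$,*
$$
\min_{i\in S}\Big\langle g_i,\frac{\bar g}{\|\bar g\|}\Big\rangle\ge(1-\varepsilon)\,\frac1{|S|}\sum_{i\in S}\langle g_i,v\rangle .
$$

*(b) If the losses are $\beta$-smooth, then every $i\in S$ satisfies*
$$
L_i(\theta-\bar g/\beta)\le L_i(\theta)-(1-2\varepsilon)\frac{\|\bar g\|^2}{2\beta}.
$$

Part (a) compares the *worst* task under plain summation with the *average* task under any other direction. Power means of order at most one, applied to nonnegative gains, lie between the minimum and the average. Plain summation is therefore $(1-\varepsilon)$-optimal for all of them at once, including the objectives of MGDA, Nash-MTL and FairGrad.

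Part (b) holds at the full step size $1/\beta$. In one standard model it also describes training to convergence. Let $L_i(\vartheta)=\frac12\|\Sigma^{1/2}(\vartheta-\theta_i^*)\|^2$, with a common $\Sigma\succ0$ and equal positive losses at $\theta$. In whitened coordinates, the step in (b) with $\beta=1$ minimizes the group's total loss. Hence, for large $K$, $O(\varepsilon^{-1}\log^2K)$ fully trained models give every task at least $1-2\varepsilon$ times the largest average improvement that one model can give its group.

### 5.4 Comparison with Pairwise Coloring

The conflict graph $G_\tau$ of [21] joins unit gradients $g_i,g_j$ when $\langle g_i,g_j\rangle<-\tau$. Let $h_2$ denote binary entropy in bits.

**Proposition 5.** *Fix $\tau\in(0,1)$.*

*(a) For $K=2^d\to\infty$, there are $K$ unit gradients with $\chi(G_\tau)\ge K^{1-h_2((1+\tau)/4)-o(1)}$ that split into two groups, each $\varepsilon$-balanced for every $\varepsilon$.*

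*(b) There are $K$ unit gradients for which $G_\tau$ has no edges, yet $(1/4-o(1))\ln K$ groups are needed to make all gains nonnegative.*

The exponent in (a) is positive for every $\tau<1$. Both examples concern optimal colorings, so a better coloring heuristic would not remove either gap.

## 6 Discussion

The guarantees protect a task during its own group's update. If each group has a separate copy of the parameters, this is the only update that affects the task. If the groups take turns on one model, inactive tasks can still be harmed. That cannot be avoided in general: when $\sum_i g_i=0$, the first-order gains from any update sum to zero.

The partitions depend on the current gradients and may have to change as training proceeds. Apart from the quadratic model in Section 5.3, we make no claim about final losses. We do not analyze gradient noise or generalization, and we report no experiments. The constants in Theorem 3 are large and have not been optimized.

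## 7 Conclusion

For arbitrary Euclidean unit gradients, logarithmically many groups preserve nearly all of each task's first-order progress. One more logarithmic factor makes that progress nearly equal within every group. Both bounds are tight in the worst case, and finite cotype determines which other steepest-descent geometries admit few descending groups.

---

# Supplementary Materials

## A Safe Groups: Proof of Theorem 1(a, b)

### A.1 Geometric Decay of Obtuse Sums

**Lemma 6.** *Let $\alpha>0$ and $m\ge2$. Suppose $\langle G_a,G_b\rangle\le-\alpha\|G_b\|^2$ whenever $1\le a<b\le m$. Then*
$$
\|G_m\|\le\alpha^{-1}(1+2\alpha)^{-(m-2)}\|G_1\|.
$$

*Proof.* Put $\rho=1/(1+2\alpha)$, $V_1=G_1$, and $V_b=\rho V_{b-1}+(1-\rho)G_b$. The vector $V_{b-1}$ is a convex combination of $G_1,\dots,G_{b-1}$, so $\langle V_{b-1},G_b\rangle\le-\alpha\|G_b\|^2$. Hence
$$
\|V_b\|^2\le\rho^2\|V_{b-1}\|^2+(1-\rho)(1-\rho-2\alpha\rho)\|G_b\|^2=\rho^2\|V_{b-1}\|^2 .
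$$
By Cauchy–Schwarz, $\alpha\|G_m\|\le\|V_{m-1}\|\le\rho^{m-2}\|G_1\|$. ∎

### A.2 Upper Bounds

For disjoint $S,T$, and for $i\in S$, the function (1) satisfies
$$
f(S\cup T)=f(S)+f(T)+2\langle g_S,g_T\rangle,\qquad
f(S)-f(S\setminus\{i\})=2\big(r_i(S)-(1-\varepsilon)\|g_i\|^2\big). \tag{2}
$$
Let $S_1,\dots,S_m$ be the successive maximizers, and put $G_a=g_{S_a}$. They are nonempty because $f(\{i\})=2\varepsilon\|g_i\|^2>0$. They are $\varepsilon$-safe by the second identity in (2).

Let $T$ be any set of tasks still unassigned after round $a$. Maximality of $S_a$ gives
$$
\langle G_a,g_T\rangle\le-f(T)/2. \tag{3}
$$
Summing (3) over the singletons in $T$ also gives $\langle G_a,g_T\rangle\le-\varepsilon q(T)$. Add $2\varepsilon$ times (3) to $1-2\varepsilon$ times this inequality:
$$
\langle G_a,g_T\rangle\le-\varepsilon\|g_T\|^2. \tag{4}
$$
If $m\ge2$, apply Lemma 6 with $\alpha=\varepsilon$ to $G_1,\dots,G_{m-1},g_i$, where $i\in S_m$. Since $\|G_1\|/\|g_i\|\le\Gamma$, we obtain the bound in (a).

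Now let the gradients be unit vectors. Let $t\ge0$ be the length of the longest initial run of groups with $\|G_a\|^2>2K$. For $b\le t$ we have $f(S_b)\ge\|G_b\|^2/2$. By (3), Lemma 6 applies to this run with $\alpha=1/4$. Since $\|G_1\|\le K$,
$$
t\le2+\frac{\ln(4\sqrt K)}{\ln(3/2)}.
$$
If $t<m$, then $\|G_{t+1}\|\le\sqrt{2K}$. The argument for (a), started at round $t+1$, gives
$$
m-t\le2+\frac{\ln(\sqrt{2K}/\varepsilon)}{\ln(1+2\varepsilon)}.
$$
We have $1/(2\ln(3/2))<5/4$. Also, $\ln(1+x)\ge2x/(2+x)$ gives $1/(2\ln(1+2\varepsilon))\le1/(4\varepsilon)+1/4$. Adding the two bounds proves the upper bound in (b).

### A.3 Lower Bounds

**Unequal norms.** Fix $\varepsilon'>\varepsilon$ and put $\rho=1/(1+2\varepsilon')$. The $K\times K$ matrix with unit diagonal and off-diagonal entries $-\varepsilon'\rho^{|a-b|}$ is diagonally dominant, since $2\varepsilon'\rho/(1-\rho)=1$. It is therefore the Gram matrix of unit vectors $v_a$.

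Let $g_a=\rho^av_a$. For $a<b$ we have $\langle g_a,g_b\rangle=-\varepsilon'\|g_b\|^2$. In any group with at least two members, the member with the largest index violates $\varepsilon$-safety. Thus $K$ groups are needed.

Since $K\le\Gamma\le\rho^{-(K-1)}/(1-\rho)$, we have $\Gamma\to\infty$ and $K\ge\ln\Gamma/\ln(1+2\varepsilon')-O_{\varepsilon'}(1)$. Letting $\varepsilon'\downarrow\varepsilon$ shows that the coefficient in (a) is optimal.

**Unit norms.** The matrix $M=(1/\max(i,j))_{i,j\le K}$ has spectral norm at most 4. This is a classical Hardy-type inequality [11], and follows from Schur's test because
$$
\sum_j\frac{j^{-1/2}}{\max(i,j)}\le\frac{2\sqrt i}{i}+\frac2{\sqrt i}=4\,i^{-1/2}.
$$
Hence $I-\frac14M+\frac14\operatorname{diag}(1/i)$ is positive semidefinite with unit diagonal. There are therefore unit vectors with
$$
\langle g_i,g_j\rangle=-\frac1{4\max(i,j)}\qquad(i\ne j). \tag{5}
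$$
If $i=\min S$, then $r_i(S)=1-\frac14\sum_{j\in S\setminus\{i\}}1/j$. So $\varepsilon$-safety implies $\sum_{j\in S\setminus\{i\}}1/j\le4\varepsilon$.

In a partition into $m$ groups, the reciprocals of the $m$ distinct minima sum to at most $1+\ln m$. Therefore
$$
\ln K\le\sum_{j\le K}\frac1j\le1+\ln m+4\varepsilon m. \tag{6}
$$
This proves the lower bound in (b) for every fixed $\varepsilon\in(0,1]$. ∎

## B A Semidefinite Potential: Proof of Theorem 1(c)

For a set $R$ of tasks, define
$$
\Psi(R)=\max\{\langle A_R,Z\rangle:Z\succeq0,\ Z_{ii}=1\}
=\min\Big\{\sum_{i\in R}\xi_i:A_R\preceq\operatorname{diag}(\xi)\Big\},
$$
with $\Psi(\emptyset)=0$. Both programs are strictly feasible, so their optima are equal and attained.

**Lemma 7.** *The following hold.*

1. *$\max\{q(R),\|g_R\|^2\}\le\Psi(R)\le\min\{|R|\,\|A_R\|,\ (\sum_{i\in R}\|g_i\|)^2\}$.*
2. *For disjoint $S,T$, we have $\Psi(S)+\Psi(T)\le\Psi(S\cup T)\le(\sqrt{\Psi(S)}+\sqrt{\Psi(T)})^2$.*
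3. *One can efficiently find $H\subseteq R$ with $\|g_H\|^2\ge\Psi(R)/8$.*

*Proof.* Factoring $Z$ shows that $\sqrt{\Psi(R)}$ is the maximum of $\|\sum_{i\in R}g_i\otimes z_i\|$ over unit vectors $z_i$. The triangle inequality gives the last upper bound in item 1 and the upper bound in item 2. The other bounds in item 1 follow from the choices $Z=I$, $Z=\mathbf 1\mathbf 1^\top$ and $\xi_i=\|A_R\|$. Restricting an optimal $\xi$ for $S\cup T$ to $S$ and to $T$ gives the lower bound in item 2.

Nesterov's theorem [20] states that, for a positive semidefinite matrix, random hyperplane rounding attains in expectation at least $2/\pi$ of the semidefinite value. It thus produces signs with $\mathbb E\|\sum\sigma_ig_i\|^2\ge\frac2\pi\Psi(R)$. The squared norm never exceeds $\Psi(R)$, so it is at least $\Psi(R)/2$ with probability bounded away from zero. One of the two sign classes then satisfies item 3. ∎

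*Proof of Theorem 1(c).* In each round, start from the set $S=H$ of Lemma 7 and apply the following moves while possible:

- delete $i\in S$ if $r_i(S)<(1-\varepsilon)\|g_i\|^2$;
- add $i\in R\setminus S$ if $\langle g_i,g_S\rangle>-\varepsilon\|g_i\|^2/2$.

By (2), each deletion increases $f$, and each addition increases it by more than $\varepsilon\|g_i\|^2$. Since $|f|\le(\sum_i\|g_i\|)^2$, there are at most $2\Gamma^2/\varepsilon$ additions. The number of deletions exceeds the number of additions by at most $K$. The final set is nonempty and safe, satisfies $f(S)\ge f(H)$, and has
$$
\langle g_i,g_S\rangle\le-\varepsilon\|g_i\|^2/2\qquad(i\in R\setminus S). \tag{7}
$$

If a round begins with $\Psi(R)\ge16q(R)$, then $\|g_S\|^2\ge f(H)\ge\Psi(R)/16$. Lemma 7 then gives $\Psi(R\setminus S)\le\frac{15}{16}\Psi(R)$.

Now start from any $R$ and run $k=\lceil64/\varepsilon\rceil$ rounds. Suppose they remove $U$ and leave a nonempty set $R'$. Summing (7) gives
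$$
32\,q(R')\le-\langle g_U,g_{R'}\rangle\le\sqrt{\Psi(U)\Psi(R')}\le\Psi(R).
$$
So either $\Psi(R')\le\Psi(R)/2$ or $\Psi(R')\ge16q(R')$. In both cases, $k+1$ rounds multiply $\Psi$ by at most $15/16$. On nonempty sets, $\Psi$ varies by a factor of at most $\Gamma^2$, which proves the bound. ∎

## C General Norms: Proof of Theorem 2

### C.1 Finite Cotype

A signed sum is a difference of two subset sums. Cotype therefore implies
$$
\sum_j\|x_j\|^p\le D\max_J\Big\|\sum_{j\in J}x_j\Big\|^p. \tag{8}
$$
Let $R_a$ be the set of unassigned tasks before round $a$, and put $\Phi_a=\max_{S\subseteq R_a}\|g_S\|^p$. Choose $S_a\subseteq R_a$ to maximize
$$
f_X(S)=\|g_S\|^p-\frac1{2D}\sum_{i\in S}\|g_i\|^p,
$$
and put $G_a=g_{S_a}$. By (8), the penalty is at most $\Phi_a/2$. Hence $\|G_a\|^p\ge f_X(S_a)\ge\Phi_a/2>0$.

Let $m$ be the number of rounds and $t_a=\sum_{b=a}^m\|G_b\|^p$. Every subset sum of $G_a,\dots,G_m$ is a subset sum of gradients in $R_a$. A second application of (8) gives
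$$
t_a\le D\Phi_a\le2D(t_a-t_{a+1}).
$$
Thus $t_m\le e^{-(m-1)/(2D)}t_1$. Since $t_1\le(\sum_i\|g_i\|)^p$ and $t_m\ge\frac12\min_i\|g_i\|^p$, we obtain $m\le1+2D\ln(2\Gamma^p)$.

Let $S$ be one of the groups and $u$ a steepest direction for $g_S$. Then $p\|g_S\|^{p-1}u$ is a subgradient of $\|\cdot\|^p$ at $g_S$. For $i\in S$, convexity and maximality give
$$
p\|g_S\|^{p-1}u(g_i)\ge\|g_S\|^p-\|g_S-g_i\|^p\ge\frac{\|g_i\|^p}{2D}.
$$
This proves (a).

### C.2 The Dichotomy

Say that $X$ *almost contains* a finite-dimensional space $E$ if there are linear maps $T_n:E\to X$ with $\|x\|\le\|T_nx\|\le(1+1/n)\|x\|$ for all $n$. We use two classical theorems.

- Every infinite-dimensional Banach space almost contains $\ell_2^K$ for all $K$ (Dvoretzky [7]).
- Every Banach space without finite cotype almost contains $\ell_\infty^K$ for all $K$ (Maurey and Pisier [18]).

Given unit vectors $x_1,\dots,x_K\in E$, call $S$ *obstructed* if $x_S\ne0$ has a unique steepest direction $u$, and $u(x_i)<0$ for some $i\in S$.

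Obstructions transfer to any $X$ that almost contains $E$. To see this, put $g_i^{(n)}=T_nx_i/\|T_nx_i\|$, and let $S$ be obstructed. Then $\|g_S^{(n)}-T_nx_S\|\to0$, so $g_S^{(n)}\ne0$ for large $n$. Let $u_n$ be any steepest direction for $g_S^{(n)}$. The functionals $u_n\circ T_n$ have norm at most $1+1/n$, and their values at $x_S$ tend to $\|x_S\|$. By compactness and uniqueness, they converge to $u$. Hence $u_n(g_i^{(n)})\to u(x_i)<0$. There are finitely many sets $S$, so for large $n$ no obstructed set is descending for $(g_i^{(n)})$.

For the Euclidean vectors (5), every group with a negative gain is obstructed. Inequality (6) with $\varepsilon=1$ now gives $m_X(K)\ge(1/4-o(1))\ln K$ for every infinite-dimensional $X$. Together with (a), this settles the case of finite cotype.

For the other case, put $\zeta=1/(8K)$ and define unit vectors in $\ell_\infty^K$ by
$$
x_i(j)=\begin{cases}1,&j=i,\\-\zeta,&j<i,\\-2\zeta,&j>i.\end{cases}
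$$
For $j\in S$,
$$
x_S(j)=1-\zeta\,|\{i\in S:i>j\}|-2\zeta\,|\{i\in S:i<j\}|\ge3/4,
$$
and this value strictly decreases as $j$ increases through $S$. For $j\notin S$, we have $|x_S(j)|\le1/4$. The unique steepest direction is therefore the coordinate functional at $\min S$. It takes the value $-\zeta$ on every other member, so every set of size at least two is obstructed. Singletons are descending, and hence $m_X(K)=K$. ∎

## D Balanced Groups: Upper Bound in Theorem 3

Throughout this section, the gradients are unit vectors and $\delta=\varepsilon/4\le1/8$.

### D.1 Isolating One Scale

Call $T$ *$\Lambda$-flat* if $\|A_T\|\le\Lambda$ and $\Psi(T)\ge\Lambda|T|/100$.

For a block $H$ of $2s$ tasks, fix an optimal $\xi$ in the definition of $\Psi(H)$. Its entries are positive. Let $H^-$ consist of $s$ tasks with the smallest $\xi_i$, and put $H^+=H\setminus H^-$. Then
$$
\|A_{H^-}\|\le\max_{i\in H^-}\xi_i\le\Psi(H)/s=:\Lambda(H).
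$$
Call $H$ *good* if $\Psi(H^-)\ge\Psi(H)/100$, and *bad* otherwise. If $H$ is good, then $H^-$ is $\Lambda(H)$-flat.

**Lemma 8.** *If $|R|\ge2sM$, one can efficiently find $M$ disjoint blocks of size $2s$ in $R$, at most $1+\log_2\|A_R\|$ of which are bad.*

*Proof.* Start with arbitrary disjoint blocks. By Lemma 7, a bad block satisfies
$$
\sqrt{\Psi(H^+)}\ge\sqrt{\Psi(H)}-\sqrt{\Psi(H^-)}\ge0.9\sqrt{\Psi(H)}.
$$
Suppose two bad blocks $H_1,H_2$ have potentials $x,y$ with $x\le y\le2x$. Replace them by $H_1^+\cup H_2^+$ and $H_1^-\cup H_2^-$. The first new block has potential at least $0.81(x+y)$, whereas $x^2+y^2\le\frac59(x+y)^2$. The sum of the squared block potentials therefore increases by at least $0.1(x+y)^2\ge s^2$. That sum is at most $M(2s)^4$, so there are polynomially many exchanges.

When the process stops, the potentials of any two bad blocks differ by a factor greater than 2. All of them lie in $[2s,2s\|A_R\|]$, which gives the count. ∎

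### D.2 Equalizing Gains Fractionally

**Lemma 9.** *Suppose $\|A_T\|\le\Lambda$ and $\Psi(T)\ge32\kappa\Lambda|T|$, where $\kappa>0$. Put $\lambda=\delta\kappa^2\Lambda$. One can efficiently find $w\in[0,1]^T$ with*
$$
\sum_iw_i\ge\frac{\delta\kappa^3|T|}{4},\qquad
(1-\delta)\lambda\le(A_Tw)_i\le\lambda\quad\text{whenever }w_i>0 .
$$

*Proof.* Let $n=|T|$. By Lemma 7, some $H\subseteq T$ has $\|g_H\|^2\ge4\kappa\Lambda n$. Delete, one at a time, members whose gain in the current set is below $\kappa\Lambda$. Each deletion lowers $\|g_H\|^2$ by less than $2\kappa\Lambda$. The final set thus satisfies
$$
2\kappa\Lambda n\le\|g_H\|^2\le\Lambda|H|.
$$
In particular, $|H|\ge2\kappa n$. The vector $u_0=g_H/(\kappa\Lambda)$ has $\langle g_i,u_0\rangle\ge1$ for all $i\in H$, and $\|u_0\|^2\le|H|/(\kappa^2\Lambda)$.

For $J\subseteq H$, consider the soft-margin program
$$
P(J)=\min_u\ \frac\lambda2\|u\|^2+\sum_{i\in J}\big(1-\langle g_i,u\rangle\big)_+ .
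$$
Testing $u_0$ gives $P(H)\le\delta|H|/2$. Start with $J=H$. Whenever the minimizer has $\langle g_i,u\rangle<1-\delta$ for some $i\in J$, delete one such $i$ and solve again. Each deletion lowers $P$ by more than $\delta$, and $P\ge0$. The process therefore stops with
$$
|J|\ge|H|/2\ge\kappa n,\qquad\langle g_i,u\rangle\ge1-\delta\quad(i\in J).
$$

The optimality condition is $\lambda u=\sum_{i\in J}w_ig_i$, where $w_i\in[0,1]$ and $w_i=0$ if $\langle g_i,u\rangle>1$. Extend $w$ by zero to $T$. Since $(A_Tw)_i=\lambda\langle g_i,u\rangle$, the bounds on the support follow. Finally,
$$
\sum_iw_i\ge\sum_iw_i\langle g_i,u\rangle=\lambda\|u\|^2
\ge\frac\lambda\Lambda\sum_{i\in J}\langle g_i,u\rangle^2
\ge\delta\kappa^2(1-\delta)^2\kappa n\ge\frac{\delta\kappa^3n}4. \qquad∎
$$

### D.3 Rounding

We use the following theorem of Guo, Fang and Lu [10, Theorem 1.1]. Given a real matrix $B$ whose columns have Euclidean norm at most one, signs $\sigma$ with $\|B\sigma\|_\infty\le8272$ can be found in polynomially many real arithmetic operations. Existence with smaller constants is proved in [9, 13]. The next lemma is the standard consequence obtained by the method of [17]. Put $C_0=8273$.

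**Lemma 10.** *If the columns of $B$ have norm at most $\nu$ and $w\in[0,1]^n$, one can efficiently find $x\in\{0,1\}^n$ with $\operatorname{supp}x\subseteq\operatorname{supp}w$ and $\|B(x-w)\|_\infty\le C_0\nu$.*

*Proof.* Let $k=\lceil\log_2n\rceil$, and round each coordinate down to a multiple of $2^{-k}$. This changes each entry of $Bw$ by at most $\nu$. For $j=k,\dots,1$, apply the signing theorem to the coordinates that are odd multiples of $2^{-j}$, and change those coordinates by $\pm2^{-j}$ accordingly. All coordinates stay in $[0,1]$, and zeros stay zero. These steps add error at most $8272\,\nu\sum_{j\ge1}2^{-j}$. ∎

Put $\kappa_0=1/3200$ and $\Lambda_0=C_0^2/(\delta\kappa_0)^4$.

**Lemma 11.** *There are an absolute constant $c_1>0$ and a constant $c_\varepsilon>0$ such that every $\Lambda$-flat set $T$ contains an $\varepsilon$-balanced group of size at least $c_\varepsilon|T|$. If $\Lambda\ge\Lambda_0$, it contains one of size at least $c_1\varepsilon|T|$. For fixed $\varepsilon$, these groups can be found efficiently.*

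*Proof.* **Case $\Lambda\ge\Lambda_0$.** Apply Lemma 9 with $\kappa=\kappa_0$. The columns of $A_T$ have squared norm $(A_T^2)_{jj}\le\Lambda$. Lemma 10 gives the indicator $x$ of a set $S\subseteq\operatorname{supp}w$ with
$$
\|A_T(x-w)\|_\infty\le C_0\sqrt\Lambda\le\delta^2\kappa_0^2\Lambda=\delta\lambda .
$$
Thus $(1-2\delta)\lambda\le\langle g_i,g_S\rangle\le(1+\delta)\lambda$ for every $i\in\operatorname{supp}w$. The ratio of these bounds is at least $1-\varepsilon$. The lower bound exceeds 1, because $\lambda\ge C_0\sqrt\Lambda/\delta$. Moreover,
$$
\lambda|S|\ge x^\top A_Tw\ge(1-2\delta)\lambda\sum_iw_i .
$$
So $|S|\ge c_1\varepsilon|T|>0$, and $S$ is $\varepsilon$-balanced.

**Case $\Lambda<\Lambda_0$.** Put $\nu=\delta/(2C_0)$ and $p_0=\nu^2/(2\Lambda_0)$. Sample each task of $T$ independently with probability $p_0$. Discard a sampled task $j$ if the sum of $\langle g_i,g_j\rangle^2$ over the other sampled tasks $i$ exceeds $\nu^2$.

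Given that $j$ is sampled, this sum has expectation at most $p_0\Lambda_0=\nu^2/2$. By Markov's inequality, the surviving set $T'$ has expected size at least $p_0|T|/2$. Hence $|T'|\ge p_0|T|/4$ with probability at least $p_0/4$. Fix such a $T'$. The columns of $B=A_{T'}-I$ have norm at most $\nu$.

Since $\Psi(T')\ge|T'|$, Lemma 9 applies to $T'$ with norm bound $\Lambda_0$ and $\kappa=1/(32\Lambda_0)$. Here $\lambda\le1$, so $|(Bw)_i|=|(A_{T'}w)_i-w_i|\le1$ on the support of $w$.

Append to $B$ a row with all entries equal to $\nu$. The columns now have norm at most $2\nu$. Apply Lemma 10 to this matrix and the vector $\delta w$. The error is at most $2C_0\nu=\delta$, so the resulting set $S$ satisfies
$$
|r_i(S)-1|\le2\delta\quad(i\in S),\qquad |S|\ge\delta\sum_iw_i-2C_0\ge c'_\varepsilon|T|-2C_0
$$
for some $c'_\varepsilon>0$. If $S$ is nonempty, it is $\varepsilon$-balanced, since $(1-2\delta)/(1+2\delta)\ge1-\varepsilon$. If it is empty, take a singleton instead. The group obtained has size at least
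$$
\max\{1,\ c'_\varepsilon|T|-2C_0\}\ge\frac{c'_\varepsilon|T|}{1+2C_0}. \qquad∎
$$

### D.4 Assembling the Partition

**Lemma 12.** *There is an absolute constant $c_2>0$ such that every set $R$ of $n\ge n_0(\varepsilon)$ tasks contains an $\varepsilon$-balanced group of size at least $c_2\varepsilon n/\ln n$. For fixed $\varepsilon$, it can be found efficiently.*

*Proof.* Put $\ell=\lfloor\log_2n\rfloor+2$ and $s=\lfloor n/(4\ell)\rfloor$. Apply Lemma 8 with $2\ell$ blocks. Since $\|A_R\|\le n$, at least $\ell$ blocks are good. If some good block has $\Lambda(H)\ge\Lambda_0$, Lemma 11 gives a group of size at least $c_1\varepsilon s$, which suffices.

Otherwise, let $U$ be the union of the halves $H^-$ of $\ell$ good blocks. For large $n$,
$$
|U|=\ell s\ge n/5,\qquad\|A_U\|=\Big\|\sum_{i\in U}g_ig_i^\top\Big\|\le\ell\Lambda_0 .
$$
Apply Lemma 8 to $U$ with $M'=\lfloor\log_2(\ell\Lambda_0)\rfloor+2$ blocks of size $2\lfloor|U|/(2M')\rfloor$. At least one block is good. Lemma 11 gives a balanced group of size $\Omega_\varepsilon(n/\ln\ln n)$, which exceeds $c_2\varepsilon n/\ln n$ for $n\ge n_0(\varepsilon)$. ∎

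Remove groups by Lemma 12 until fewer than $n_0(\varepsilon)$ tasks remain, and make those tasks singletons. Each application removes at least a $c_2\varepsilon/\ln K$ fraction of the remaining tasks. The number of groups is at most $\ln^2K/(c_2\varepsilon)+1+n_0(\varepsilon)$. This proves the upper bound for $K\ge K_0(\varepsilon)$. ∎

## E Balanced Groups: Lower Bound in Theorem 3

Fix $\gamma\in(0,1)$. We show that, for large $K$, $\Omega(\ln^2K/\ln(1/\gamma))$ groups can be needed to achieve
$$
\min_{i\in S}r_i(S)\ge\gamma\max_{i\in S}r_i(S) \tag{9}
$$
in every group, with an absolute implied constant. Taking $\gamma=1-\varepsilon$ then proves the theorem, since $\ln(1/\gamma)\le2\varepsilon$.

**Construction.** Let $\ell,h$ be positive integers. By diagonal dominance, there are unit vectors $v_1,\dots,v_\ell$ with $\langle v_a,v_b\rangle=-2^{-|a-b|}/4$ for $a\ne b$. Put
$$
\mu_k=\gamma^{2k}\quad(1\le k\le h),\qquad Q=\frac2{\gamma^2(1-\gamma)},\qquad N=\frac Q{\mu_h}.
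$$
For each *level* $a\le\ell$ and each $k\le h$, create $\lceil2^aN/\mu_k\rceil$ tasks of *type* $(a,k)$, with gradients
$$
g_i=\mu_kv_a+\sqrt{1-\mu_k^2}\;e_i .
$$
Here the $e_i$ are orthonormal and orthogonal to all the $v_a$. Give each such task the *mass* $\mu_k/(2^aN)$. Every type has total mass between 1 and 2, so the total mass is at least $\ell h$.

**A group satisfying (9) has mass at most 11.** Let $x_a$ be the mass of $S$ at level $a$, and put $y_a=2^aNx_a$. Then
$$
z_a:=\langle v_a,g_S\rangle=y_a-\frac14\sum_{b\ne a}2^{-|a-b|}y_b ,
$$
and a member of type $(a,k)$ has gain $1-\mu_k^2+\mu_kz_a$. The gains sum to $\|g_S\|^2\ge0$, so (9) forces all of them to be nonnegative.

Let $a$ be the lowest level present in $S$, and put $Y=\sum_{b>a}x_b$. Then $z_a=2^aN(x_a-Y/4)$. Nonnegativity of a gain at level $a$ gives $z_a\ge-1/\mu_h$. Since $2^aQ\ge4$, it follows that
$$
Y\le4x_a+1. \tag{10}
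$$

Suppose $x_a>2$. Then $S$ contains two types $(a,k)$ and $(a,k')$ with $k<k'$. Let $r$ and $r'$ be their gains. Choose a level $b$ that maximizes $y_b$. This level is present in $S$, and $z_b\ge y_b/2\ge y_a/2\ge N$. The largest gain is therefore at least $\mu_hN=Q$.

By (9), $r\ge\gamma Q>1$, so $z_a>0$. Applying (9) again,
$$
\gamma r\le r'\le1+\gamma^2\mu_kz_a\le1+\gamma^2r .
$$
This gives $1\ge\gamma(1-\gamma)r\ge\gamma^2(1-\gamma)Q=2$, a contradiction. Hence $x_a\le2$, and (10) gives $x_a+Y\le11$.

**Counting.** At least $\ell h/11$ groups are needed, and the number of tasks is at most $4hQ\,2^\ell\gamma^{-4h}$. Choose
$$
\ell=\Big\lfloor\frac{\log_2K}3\Big\rfloor,\qquad h=\Big\lfloor\frac{\ln K}{12\ln(1/\gamma)}\Big\rfloor .
$$
There are then at most $4hQK^{2/3}\le K$ tasks for large $K$. Add unit gradients, orthogonal to each other and to all the others, until there are exactly $K$. Deleting these added tasks from a group changes no other gain, so the lower bound is unaffected. ∎

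## F Proofs of Corollary 4 and Proposition 5

*Proof of Corollary 4.* Safety implies $\bar g\ne0$. The average of $\langle g_i,\bar g\rangle$ over $S$ is $\|\bar g\|^2$, so balance gives
$$
\langle g_i,\bar g\rangle\ge(1-\varepsilon)\|\bar g\|^2\qquad(i\in S).
$$
Part (a) follows because the average of $\langle g_i,v\rangle$ is $\langle\bar g,v\rangle\le\|\bar g\|$. Part (b) follows from the smoothness inequality
$$
L_i(\theta-\bar g/\beta)\le L_i(\theta)-\frac{\langle g_i,\bar g\rangle}\beta+\frac{\|\bar g\|^2}{2\beta}. \qquad∎
$$

*Proof of Proposition 5.* For (a), take all vectors in $d^{-1/2}\{-1,1\}^d$. An independent set of $G_\tau$ has Hamming diameter at most $(1+\tau)d/2$. Kleitman's theorem [14] states that a subset of the cube with diameter at most $2t<d$ has at most $\sum_{j\le t}\binom dj$ elements. This sum is at most $2^{d\,h_2(t/d)}$. Taking $t=\lceil(1+\tau)d/4\rceil$ gives the bound on $\chi(G_\tau)$. Splitting the cube by the sign of the first coordinate gives two groups in which every gain equals $2^{d-1}/d\ge1$.

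For (b), use the vectors (5) on $K$ consecutive indices starting at $\lceil1/(4\tau)\rceil$. All inner products are at least $-\tau$, so $G_\tau$ has no edges. The reciprocals of these indices sum to at least $\ln K-O_\tau(1)$. The argument for (6) with $\varepsilon=1$ gives $\ln K-O_\tau(1)\le1+\ln m+4m$, which proves the claim. ∎
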